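# Minimax Regret of Adversarial RKHS Bandits with Infinitely Smooth Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial RKHS bandit problem, a learner faces an arbitrary sequence of reward functions from a ball of a reproducing kernel Hilbert space. For the squared exponential (SE) and rational quadratic (RQ) kernels on $[0,1]^d$, the best known regret bounds are of order $\sqrt T(\log T)^{(d+1)/2+o(1)}$. We give an algorithm with expected regret $O(\sqrt T(\log T)^{d/2}(\log\log T)^{14})$ against an oblivious adversary, for every kernel with infinite smoothness and every arm set. For the SE and RQ kernels, the exponent $d/2$ is optimal. We also prove that the optimal exponent against an adaptive adversary is $(d+1)/2$.

## 1 Introduction

The adversarial RKHS bandit problem extends the adversarial linear bandit problem to non-linear rewards. Takemori and Sato (2021) gave the first algorithm for general reward functions, APG-EXP3. It approximates the RKHS by a space of dimension $D$ and has regret $\widetilde O(\sqrt{TD\log|\mathcal A|})$ on an arm set $\mathcal A$. For kernels with infinite smoothness, $D=O(\log^dT)$.

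Later work reduced the power of $T$ for Matérn kernels (Iwazaki, 2026; Zhang et al., 2026), but the factor $\log|\mathcal A|$ remained. On a discretized cube this factor is of order $\log T$. For the SE and RQ kernels, the best bound has therefore stayed at $\sqrt T(\log T)^{(d+1)/2+o(1)}$.

In this paper we replace $\log|\mathcal A|$ by a power of $\log\log T$. Roughly speaking, $\log|\mathcal A|$ counts the digits of the best arm, and exponential weights pays for each digit in all $D$ dimensions. We cut the cube into slabs whose dimensions nearly add up to $D$, and learn aggressively in only a few random slabs at a time. A slab that produces a gain is examined more often, and the gain pays for the extra exploration.

### Contributions

1. For every kernel with infinite smoothness and every $\mathcal A\subseteq[0,1]^d$, we obtain expected regret $O(\sqrt{T\log^dT}\,(\log\log T)^{14})$ in the model of Takemori and Sato (Theorem 9).
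2. For the SE and RQ kernels, we show that the minimax regret is $\sqrt T(\log T)^{d/2+o(1)}$ against oblivious adversaries and $\sqrt T(\log T)^{(d+1)/2+o(1)}$ against adaptive ones (Corollary 11). Hence no analysis that also covers adaptive adversaries can give our upper bound.

## 2 Related Work

We begin with the adversarial problem. Chatterji et al. (2019) studied rewards of the form $K(\cdot,z)$, and Takemori and Sato (2021) allowed general rewards. Iwazaki (2026) proved the bound $O(\sqrt{T\gamma_T\log|\mathcal A|})$, where $\gamma_T$ is the maximum information gain, and lower bounds that match up to polylogarithmic factors. Zhang et al. (2026) proved $O(\sqrt{Td_*\log|\mathcal A|})$, where the effective dimension $d_*$ is $(\log T)^{d+o(1)}$ for the SE and RQ kernels.

For the stochastic problem, Ma and Scarlett (2026) proved the lower bound $\Omega(\sqrt{T\gamma_T/\log T})$. For the SE and RQ kernels, their upper and lower bounds differ by a factor $\sqrt{\log T}$. Our oblivious lower bound has their SE rate. It carries that rate over to noiseless feedback by placing noise inside the reward function, as in Shamir (2015) and Iwazaki (2026). Our adaptive lower bound uses the trade-off between regret and information for quadratic rewards (Shamir, 2013).

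The algorithm borrows several devices:

- variance bonuses (Bartlett et al., 2008) and the use of negative regret (Agarwal et al., 2017);
- determinant doubling (Abbasi-Yadkori et al., 2011);
- a quadratic substitute for the exponential (Catoni, 2012);
- unequal priors that protect a baseline (Even-Dar et al., 2008);
- setting aside part of a gambler's capital (Dawid et al., 2011);
- randomly scheduled tests (Auer et al., 2019; Wei and Luo, 2021).

## 3 Problem Formulation

Let $\Omega=[0,1]^d$, and let $K$ be a positive definite kernel on $\Omega$ with $K(x,x)\le1$ and RKHS $\mathcal H_K$. The arm set is any non-empty $\mathcal A\subseteq\Omega$. In round $t=1,\dots,T$ the learner selects $x_t\in\mathcal A$ and observes $f_t(x_t)$, where $\|f_t\|_{\mathcal H_K}\le B$. By scaling we take $B=1$. The regret is
$$R(T)=\sup_{x\in\mathcal A}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t).$$
An *oblivious* adversary fixes all $f_t$ in advance. An *adaptive* one may choose $f_t$ after seeing $x_1,\dots,x_{t-1}$. We write $R^*_{\rm obl}(T)$ and $R^*_{\rm ad}(T)$ for the two minimax values of $\mathbf E R(T)$.

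**Definition 1** (Takemori and Sato, 2021). The kernel has *infinite smoothness* if $K(x,y)=\varphi(\|x-y\|_2^2)$ and, for some $l_0$ and $M_0$, we have $|\varphi^{(l)}(r)|\le l!\,M_0^l$ for all $l\ge l_0$ and $r\ge0$.

This covers the SE kernel, $\varphi(r)=e^{-r/(2\ell^2)}$, and the RQ kernel, $\varphi(r)=(1+r/(2\mu\ell^2))^{-\mu}$.

Throughout, $L=\log T$ and $\lambda=\log\log T$. The positive constants $C,c,C_1,\dots$ depend only on $d$ and $K$, and $T$ is large in terms of them. For a finitely supported measure $\pi$ we write $\pi(f)=\sum_x\pi(x)f(x)$. All proofs are in the appendix.

## 4 Results from Approximation Theory

### 4.1 Polynomial Approximation

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in each variable.

**Lemma 2.** *If $K$ has infinite smoothness and $\|f\|_{\mathcal H_K}\le1$, then $f$ is $C$-Lipschitz and lies within $Ce^{-cm}$ of $\mathcal P_m$ in $L^\infty(\Omega)$.*

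Fix $m=\lceil CL\rceil\ge L$ so that this error is at most $T^{-3}$. Put
$$N=(m+1)^d,\qquad P=NL .$$
Then $N\asymp L^d$, $P\ge L^2$ and $\log P\asymp\lambda$. Let $\phi(x)\in\mathbb R^N$ be the vector of monomials, and let $Q(\mu)=\mu(\phi\phi^\top)$. We use three classical facts.

- **(F1)** Every non-empty compact $X\subseteq\Omega$ carries a finitely supported distribution $\pi_X$ with $\sup_Xg^2\le N\pi_X(g^2)$ for all $g\in\mathcal P_m$ (Kiefer and Wolfowitz, 1960).
- **(F2)** The coefficient vector of $g\in\mathcal P_k$ has norm at most $C^k\sup_\Omega|g|$. This follows by expanding $g$ in Chebyshev polynomials.
- **(F3)** Any $r\ge d$ real polynomials of total degree at most $k$ in $d$ variables realize at most $(8ekr/d)^d$ sign vectors in $\{-,0,+\}^r$ (Warren, 1968; Pollack and Roy, 1993).

### 4.2 Information Gain of Slabs

Subintervals of $[0,1]$ are taken half-open, $[u,v)$, except that those ending at $1$ contain $1$. A dyadic interval of length $2^{-s}$ has *depth* $s$. For finite $\mathcal A$, let $\mathcal A_I$ be the set of arms whose first coordinate $x^{(1)}$ lies in $I$.

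Let $q\ge T^{-3}\pi_\Omega$ be a distribution. By (F1) and (F2), $\|Q(q)^{-1}\|\le e^{CL}$. With $M=P^{34}$, define
$$\Gamma_q(I)=\max\Big\{\log\det\big(\mathrm{Id}+Q(q)^{-1}Q(\mu)\big):\ \mu\ge0\text{ on }\mathcal A_I,\ \operatorname{Tr}\big(Q(q)^{-1}Q(\mu)\big)\le M\Big\}.$$

**Proposition 3.** *There is $n_0\le C\lambda^2L^{d-1}$, independent of $q$ and $\mathcal A$, with the following property. If $I_1,\dots,I_h$, with $h\le M$, are disjoint intervals inside a dyadic interval of depth $s\ge0$, then*
$$\sum_{i=1}^h\big(\Gamma_q(I_i)-n_0\big)_+\le\frac{n_0L}{s+1}.$$

## 5 Polynomial Bandit Problem

In this section $\log|\mathcal A|\le CL$. The rewards $f_t=\langle\theta_t,\phi\rangle\in\mathcal P_m$ are fixed in advance and bounded by $1$ on $\Omega$. The feedback is $y_t=\operatorname{sign}(f_t(x_t)-U_t')$, where the $U'_t$ are independent and uniform on $[-1,1]$. Thus $y_t$ has mean $f_t(x_t)$.

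A *policy* $\pi=(\pi_t)$ is a sequence of distributions on $\Omega$, each known before its round and each with mass at most $T^{-3}$ outside $\mathcal A$. With $x^*\in\mathcal A$ a best arm in hindsight, put
$$\mathrm{Reg}(\pi)=\sum_t\big(f_t(x^*)-\pi_t(f_t)\big).$$

The algorithm has several components. A component of *rate* $\alpha$ owns a fixed segment of $[0,1]$ of length $\alpha$, which it divides among the arms in proportion to its policy. An independent uniform variable $U_t\in[0,1]$ then selects the arm, and we say that the owner of $U_t$ *pulls*. All other random numbers are called *coins* and are drawn in advance. We write $\mathbf E_t$ for expectation given the coins and the rounds before $t$.

### 5.1 Exponential Weights

Let $H(u,v)=(1+u+u^2)(1+2\min\{v,1\})$. Consider an interval $J$ of rounds such that the event $t\in J$ is known before round $t$. Let $\mu$ be a measure of mass at most one on a finite set, known when $J$ begins. Suppose that estimates $\hat g_t(x)$ satisfy
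$$\mathbf E_t\hat g_t(x)=g_t(x),\qquad \mathbf E_t\hat g_t(x)^2\le v_t(x),\qquad\eta|g_t(x)|\le\tfrac12,$$
where $v_t$ is known before round $t$. The *multiplier* of $x$ in round $t$ is $H(\eta\hat g_t(x),\eta^2v_t(x))$. Let $\Pi(x)$ be the product of these over $J$, and let $G(x)=\sum_{t\in J}g_t(x)$.

**Lemma 4.** *(i) There is a random variable $Y\ge0$ with $\mathbf EY\le1$ and $\mu(e^{\eta G/2})^2\le Y\mu(\Pi)$.*

*(ii) Let $\mu$ be a distribution, and let $p_t$ be proportional to $\mu$ times the multipliers before round $t$. There is a random variable $Z$ with $\mathbf Ee^Z\le1$ such that, for all $x$,*
$$G(x)-\sum_{t\in J}p_t(g_t)\le6\eta\sum_{t\in J}p_t(v_t)+\frac2\eta\Big(\log\frac1{\mu(x)}+Z\Big).$$

### 5.2 The Scout

The *scout* has rate $\alpha_0=P^{-3}$. Its task is to sort the arms into a small number of groups with almost equal rewards. Its policy is
$$q_t=(1-T^{-1/2}-T^{-3})\,p_t+T^{-1/2}\pi_{\mathcal A}+T^{-3}\pi_\Omega ,$$
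with $p_t$ defined below. Put $Q_t=Q(q_t)$, $\kappa_t(x)=\|\phi(x)\|^2_{Q_t^{-1}}$, and
$$\hat\theta_t=\alpha_0^{-1}\,\mathbf 1[\text{scout pulls}]\,y_tQ_t^{-1}\phi(x_t),\qquad\hat f_t=\langle\hat\theta_t,\phi\rangle .$$
Then $\mathbf E_t\hat\theta_t=\theta_t$ and $\mathbf E_t\hat\theta_t\hat\theta_t^\top=Q_t^{-1}/\alpha_0$. Also $1\le\kappa_t\le N\sqrt T$ on $\mathcal A$, and $p_t(\kappa_t)\le2N$.

The scout works in *epochs*. In each epoch, $p_t$ follows Lemma 4(ii) from the uniform prior on $\mathcal A$, with
$$\hat g_t=\hat f_t+\frac{\kappa_t}{N\sqrt T},\qquad v_t=\frac{4\kappa_t}{\alpha_0},\qquad\eta=\sqrt{\frac{\alpha_0L}{NT}} .$$
Let $\Sigma_1=\mathrm{Id}$. In epoch $e$, let $h_t$ be the coefficient vector of $\sum_\tau(\hat f_\tau-q_\tau(\hat f_\tau))$, and let
$$V_t=h_th_t^\top+\sum_\tau\big(\hat\theta_\tau\hat\theta_\tau^\top+Q_\tau^{-1}/\alpha_0\big).$$
Both sums run over the rounds $\tau\le t$ of the epoch. The epoch ends with the first round in which $V_t\not\preceq\Sigma_e$, and then $\Sigma_{e+1}=\Sigma_e+V_t$.

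Two arms are *equivalent in epoch $e$* if they give the same signs to all the polynomials
$$\big(\Sigma_{e'}^{1/2}\phi(x)\big)_i-kP^{-5}\sqrt T\qquad(e'\le e,\ i\le N,\ k\in\mathbb Z,\ |k|\le P^{18}+1).$$
Put $\beta=P^{-29}T^{-1/2}$.

**Proposition 5.** *There are at most $CP$ epochs, and $\mathbf E[\mathrm{Reg}(q)_+^2]\le CP^6T$. Suppose further that*
$$\mathbf E\,\mathrm{Reg}(q)\ge-P^4\sqrt T.\tag{1}$$
*Then the following holds on an event $\mathcal G$, determined by the scout's history, of probability at least $1-2P^{-8}$. For every interval $J$ of rounds and every arm $x$ equivalent to $x^*$ in the last round of $J$,*
$$\sum_{t\in J}\big(f_t(x^*)-f_t(x)+\beta\kappa_t(x)\big)\le\frac{\sqrt T}{2L}.$$

### 5.3 Tiles and Blocks

Write $\Gamma_t=\Gamma_{q_t}$. A *scale* is a power of two $s$ with $1\le s\le L$. For each scale we maintain a partition of $[0,1]$ into dyadic intervals called *atoms*, starting from $\{[0,1]\}$. A *tile* consists of an interval $I$, which is a union of atoms, and a lifetime.

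Divide the rounds into at most $s$ *periods* of length at most $\lceil T/s\rceil$. Each period starts with the single tile $I=[0,1]$. All tiles die when the period ends, but the atoms are kept. Within a period, a tile *splits* after the round in which $\sum_t(\Gamma_t(I)-n_0)_+$, summed over its life, reaches $n_0T/s$. It then dies and is replaced by two tiles:

- If $I$ contains several atoms, it is cut into two intervals whose numbers of atoms differ by at most one.
- If $I$ is an atom, it is bisected, and its halves replace it both as atoms and as tiles.

An interval of depth $s$ becomes a *candidate* of scale $s$, permanently, once it is an atom of scale $s/2$. For $s=1$, both intervals of depth one are candidates from the start.

Cut time at the start of every epoch and at the birth of every tile of every scale, and call the pieces *steps*. A *$j$-block* is the union of the steps numbered $(i-1)2^j+1,\dots,i2^j$ for some $i\ge1$.

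Two arms are in the same *class* in a round if they are equivalent and their first coordinates share an atom at every scale. Classes only refine, and they change only between steps. For a block $J$, let $\mu_J$ be the distribution that picks a uniform class in the first round of $J$ and then a uniform arm in that class. Let $X_J$ be the class of $x^*$ in the last round of $J$.

**Proposition 6.** *(i) There are at most $P^2$ steps. At scale $s$ there are at most $5sL$ tiles and at most $2L^2$ candidates. Each tile has $\sum_t\Gamma_t(I)\le3n_0T/s$ over its life. Each interval of depth $s$ meets at most $CL\lambda$ tiles of scale $s$.*

*(ii) The rounds can be partitioned into at most $C_1L\lambda^2$ blocks, called scheduled blocks, each assigned to a tile of some scale, with the following properties.*

- *If $J$ is assigned to a tile of scale $s$ with interval $I$, then the tile is alive throughout $J$, $X_J\subseteq\mathcal A_I$, and $\mu_J(X_J)\ge P^{-C}$. The interval of depth $s$ containing $x^{*(1)}$ is a candidate when $J$ begins.*
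- *At most $C_1s\lambda$ tiles of scale $s$ receive a block.*

*The schedule is a function of $x^*$ and the scout's history.*

### 5.4 The Booster

A *booster* of rate $\alpha$ takes a policy $b$ and produces a policy $\pi$. Put
$$\rho=\lambda^5\sqrt{NT/\alpha},\qquad\epsilon=P^{-14},\qquad A=C_2\lambda .$$
The booster draws a tuple $(j,s,a,S_1,S_2)$ uniformly among those for which $2^j$, $s$, $aL/\sqrt T$, $S_1$ and $S_2$ lie in $\{1,2,4,\dots\}$ and
$$2^j\le P^2,\quad s\le L,\quad a\le P^8\sqrt T,\quad S_2\le C_1s\lambda,\quad S:=S_1S_2\le C_1L\lambda^2 .$$
There are at most $C\lambda^5$ tuples. A tuple is a guess that each of $S_2$ tiles contains $S_1$ blocks on which $x^*$ beats $b$ by $a$.

If $aS<\rho$, the booster sets $\pi=b$. Otherwise it sets $\eta=C_3\lambda/a$ and applies the rules below to the tiles of scale $s$ and the $j$-blocks. Here $C_2$ and $C_3$ are large constants. Tiles are ordered by age, with ties broken from left to right.

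1. **Opening.** Every candidate starts with *credit* $\epsilon$. When a tile is born, let $u$ be the total credit of the candidates meeting its interval. The tile is *opened* with probability $\min\{1,A(1+u)/S_2\}$.
2. **Starting a run.** When a block begins, each living open tile with $k$ wins so far starts a *run* with probability $\min\{1,A(1+k)/S_1\}$. The run ends at the latest when the block ends or the tile dies.
3. **Updating.** A run in block $J$ has weights $w(x)$ for $x\in\mathcal A_I$, initially $\epsilon\mu_J(x)$, and a *bank* $z$, initially $\epsilon$. After each round, each weight is multiplied by its multiplier from (2) below. If the total weight $W$ then exceeds $z$, the weights are rescaled and the bank is raised so that both totals equal $(W+z)/2$.
4. **Stopping.** Before each round, a run adds its bank to the banks of all runs of older tiles in the same block, including those that have ended. If the sum exceeds $1/2$, the run ends. A run with final bank at least $1/4$ is a *win*.
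5. **Crediting.** A tile that dies with at least $S_1/4$ wins is *successful*. Each candidate that contributed to its $u$ then gains credit equal to that contribution divided by $1+u$. This happens before any further tile is opened.

The total weight of the current runs is at most $1/2$. The output policy is
$$\pi_t=\sum_{\text{runs}}w+\Big(1-\sum_{\text{runs}}W\Big)b_t .$$
In the first half of the booster's segment, the runs are placed in order of age, oldest first, and each takes length $\alpha w(x)$ for the arm $x$. The rest of that half plays $b_t$. The second half also plays $b_t$, and its pulls are called *reference pulls*.

For a run, let $V=\alpha Q(w)+\alpha_0Q_t$. Its multipliers use
$$\begin{aligned}\hat g_t(x)&=\mathbf 1[\text{this run or the scout pulls}]\;y_t\,\phi(x)^\top V^{-1}\phi(x_t)-\tfrac2\alpha\mathbf 1[\text{reference pull}]\,y_t-\beta\kappa_t(x),\\ v_t(x)&=3\|\phi(x)\|_{V^{-1}}^2+9/\alpha .\end{aligned}\tag{2}$$
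These meet the conditions of §5.1 with $g_t(x)=f_t(x)-b_t(f_t)-\beta\kappa_t(x)$.

**Proposition 7.** *Suppose that $b$ does not depend on the booster's coins. Then $\mathbf E\,\mathrm{Reg}(\pi)\le\mathbf E\,\mathrm{Reg}(b)+\rho$. If (1) holds, then with $\omega=c\lambda^{-6}$,*
$$\mathbf E\,\mathrm{Reg}(\pi)\le\mathbf E\,\mathrm{Reg}(b)-\omega\,\mathbf E\min\{\mathrm{Reg}(b)_+,P^8\sqrt T\}+2\rho .$$

### 5.5 The Complete Algorithm

We run the scout and $n$ boosters with rates $\alpha_r=\frac\omega2(1-\omega)^{n-r}$, $r=1,\dots,n$. Here $n$ is the least integer for which $\alpha_1\le P^{-6}$. Booster $r$ has input $b^r$ and output $\pi^r$. The unowned part of $[0,1]$ plays $\pi^n$.

The first input is $b^1=q$. For $r\ge2$, the input $b^r$ mixes the two policies $\pi^{r-1}$ and $q$ according to Lemma 4(ii), with prior $(1-P^{-7},P^{-7})$, $\eta=P^{-7}T^{-1/2}$ and $v_t=P^7$. The reward of each of the two policies is estimated by $y_t$ divided by its rate when its component pulls, and by zero otherwise.

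**Proposition 8.** *This algorithm has expected regret at most $C\lambda^{14}\sqrt{NT}$ for the polynomial bandit problem.*

## 6 Main Results

We first state the upper bound.

**Theorem 9.** *Let $K$ have infinite smoothness on $[0,1]^d$. For every non-empty arm set $\mathcal A\subseteq[0,1]^d$ and every $T\ge16$, there is an algorithm that satisfies*
$$\mathbf E R(T)\le CB\sqrt{T\log^dT}\;(\log\log T)^{14}$$
*against every oblivious adversary. The constant $C$ depends only on $d$ and $K$.*

Next we state the lower bounds.

**Theorem 10.** *Let $K$ be an SE or RQ kernel, and let $\mathcal A=[0,1]^d$. For all large $T$,*
$$R^*_{\rm obl}(T)\ge cB\sqrt{T\Big(\frac{\log T}{\log\log T}\Big)^d},\qquad R^*_{\rm ad}(T)\ge cB\sqrt{T\log T\Big(\frac{\log T}{\log\log T}\Big)^d}.$$

**Corollary 11.** *In the setting of Theorem 10,*
$$R^*_{\rm obl}(T)=B\sqrt T(\log T)^{d/2+o(1)},\qquad R^*_{\rm ad}(T)=B\sqrt T(\log T)^{(d+1)/2+o(1)}.$$

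## 7 Discussion

Our upper and lower bounds still differ by a power of $\log\log T$, and the exponent $14$ has not been optimized. The improvement is asymptotic. At practical horizons, or when $\log|\mathcal A|$ is small, the earlier algorithms are preferable. Our argument uses polynomials of degree $O(\log T)$, so it does not cover kernels of finite smoothness.

Obliviousness enters in Proposition 7, where the blocks on which $x^*$ is ahead must be independent of the booster's coins. Theorem 10 shows that this assumption cannot be dropped.

## 8 Conclusion

For kernels with infinite smoothness, the factor $\log|\mathcal A|$ in the regret of APG-EXP3 and its successors can be replaced by a power of $\log\log T$. For the SE and RQ kernels, we determined the exponent of $\log T$ in the minimax regret against both oblivious and adaptive adversaries.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

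The Taylor coefficients $c_l$ of $\varphi$ at $0$ satisfy $|c_l|\le CM_0^l$. For a multi-index $\nu$, the reproducing property gives
$$|\partial^\nu f(x)|^2\le\partial_x^\nu\partial_y^\nu K(x,y)\big|_{y=x}=(2\nu)!\,|c_{|\nu|}|\,\frac{|\nu|!}{\nu!}\le C(4dM_0)^{|\nu|}(\nu!)^2 .$$
Hence $f$ is $C$-Lipschitz and extends holomorphically, with bound $C$, to a fixed complex neighbourhood of $\Omega$. This neighbourhood contains a product of Bernstein ellipses, so the tensor Chebyshev coefficients of $f$ are at most $Ce^{-c|\nu|}$. Truncating the Chebyshev series proves the lemma. ∎

### A.2 Proof of Proposition 3

It suffices to prove $\sum_i\Gamma_q(I_i)\le n_0(h+L/(s+1))$, since we can apply this to the intervals with $\Gamma_q(I_i)>n_0$.

Number the intervals from left to right. Let $I_i$ have left endpoint $a_i$ and length $l_i$, and let $\mu_i$ be admissible for $\Gamma_q(I_i)$. The function $\log\det(\mathrm{Id}+\cdot)$ is subadditive on positive semidefinite matrices. At the cost of a factor $2$, we may therefore assume that all $\mu_i$ live over the left halves of their intervals, or all over the right halves. The cases are symmetric, and we treat the first.

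With $k=\lceil C\lambda\rceil$, define
$$\psi_i(u)=\Big(1+\Big(\frac{3(u-a_i)}{2l_i}\Big)^{2k}\Big)^{-1}\in(0,1].$$
Then $1-\psi_i\le(3/4)^{2k}$ on the left half of $I_i$, and $\psi_i\le(2/3)^{2k}$ to the right of $I_i$.

Let $\zeta=Q(q)^{-1/2}\phi$. Since $1\in\mathcal P_m$, we have $\|\zeta\|\ge1$. Let $\tilde\zeta$ be the Taylor polynomial of $\zeta$ of degree $m'$ in $x^{(1)}$, about the left endpoint of the dyadic interval. Over that interval, $\|\zeta-\tilde\zeta\|\le e^{CL}2^{-sm'}$. So some $m'\le C(1+L/(s+1))$ makes this error at most $1/T$; for $s=0$, take $m'=m$.

Let $X$ be the block matrix whose $(i,j)$ block has rows $\sqrt{\mu_i(x)}\,\psi_j(x^{(1)})\,\tilde\zeta(x)^\top$. Write $F(X)=\log\det(\mathrm{Id}+X^\top X)$. Up to the row factors $\sqrt{\mu_i(x)}$, each column lists the values of a rational function with denominator $\prod_j\psi_j^{-1}$. Its numerator has degree at most $m'+2kh$ in $x^{(1)}$ and at most $m$ in each other variable. Hence
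$$\operatorname{rank}X\le(m'+2kh+1)(m+1)^{d-1}.$$
Since $\|X\|_F^2\le4h^2M$, we obtain $F(X)\le C\lambda^2L^{d-1}(h+L/(s+1))$.

Form $X'$ from $X$ by setting the blocks with $j<i$ to zero and giving the diagonal blocks the rows $\sqrt{\mu_i(x)}\,\zeta(x)^\top$. Then
$$\|X-X'\|_F\le2h\sqrt M\big((3/4)^{2k}+1/T\big).$$
The function $F$ is $\sqrt{hN}$-Lipschitz in the Frobenius norm, so $F(X')\le F(X)+1$.

Finally, by the Cauchy–Binet formula, $e^{F(X')}$ is the sum of the squares of all minors of $X'$, including the empty one. As $X'$ is block triangular, every product of minors of its diagonal blocks is such a minor. Therefore
$$\sum_i\log\det\big(\mathrm{Id}+Q(q)^{-1}Q(\mu_i)\big)=\sum_iF(X'_{ii})\le F(X').\qquad∎$$

### A.3 Proof of Lemma 4

Let $u$ be a random variable with mean $\bar u\in[-\frac12,\frac12]$ and $\mathbf Eu^2\le v$. Then
$$\mathbf EH(u,v)\le1+\bar u+6v,\qquad\mathbf E[1/H(u,v)]\le1-\bar u\le e^{-\bar u}.\tag{3}$$
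The first bound follows by expanding $(1+\bar u+v)(1+2\min\{v,1\})$. For the second, if $v\le1$, use $(1+u+u^2)^{-1}\le1-u+u^2$ and $(1-\bar u+v)/(1+2v)\le1-\bar u$. If $v>1$, use $1/H\le4/9$.

By (3), $Y=\mu(e^{\eta G}/\Pi)$ is the final value of a nonnegative supermartingale starting from at most $1$. The Cauchy–Schwarz inequality gives (i). In (ii), the variable
$$Y'=\mu(\Pi)\exp\Big(-\sum_{t\in J}\big(\eta p_t(g_t)+6\eta^2p_t(v_t)\big)\Big)$$
also has mean at most $1$. Put $Z=\frac12\log(YY')$, so that $\mathbf Ee^Z\le1$. Taking logarithms in $\mu(x)^2e^{\eta G(x)}\le Y\mu(\Pi)$ gives the claim. ∎

### A.4 Proof of Proposition 5

Every completed epoch at least doubles $\det\Sigma_e$, and $\|\Sigma_e\|\le e^{CL}$. So there are at most $CP$ epochs. Let $\Delta_e$ be the part of $\mathrm{Reg}(q)$ incurred in epoch $e$. Lemma 4(ii) gives
$$\Delta_e+\frac1{N\sqrt T}\sum_{t\in\text{epoch }e}\kappa_t(x^*)\le CP^2\sqrt T\,\big(1+(Z_e)_+\big),\qquad\mathbf Ee^{Z_e}\le1.\tag{4}$$
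Summing over $e$ proves the second moment bound.

Now assume (1). Then (4) gives $\mathbf E\sum_t\kappa_t(x^*)\le P^5T$, and
$$\mathbf E\sum_e|\Delta_e|=2\,\mathbf E\sum_e(\Delta_e)_+-\mathbf E\,\mathrm{Reg}(q)\le2P^4\sqrt T .$$
Let $\hat\Delta_e=\langle h_t,\phi(x^*)\rangle$ at the end of epoch $e$. Note that $q_t(\hat f_t)=\alpha_0^{-1}\mathbf 1[\text{scout pulls}]\,y_t$. Hence $\hat\Delta_e-\Delta_e$ is a sum of martingale differences with conditional variances at most $4\kappa_t(x^*)/\alpha_0$. By Cauchy–Schwarz, $\mathbf E\sum_e|\hat\Delta_e-\Delta_e|\le CP^{9/2}\sqrt T$. Moreover,
$$\max_e\|\phi(x^*)\|_{\Sigma_e}\le\sqrt N+\sum_e|\hat\Delta_e|+\Big(\sum_t\big(\hat f_t(x^*)^2+\kappa_t(x^*)/\alpha_0\big)\Big)^{1/2}.$$
The right side has mean at most $P^5\sqrt T$. So with probability at least $1-P^{-8}$,
$$\max_e\|\phi(x^*)\|_{\Sigma_e}\le P^{13}\sqrt T.\tag{5}$$

Put $D=P^{-4}\sqrt T$. For an arm $x$, let $\delta=\phi(x^*)-\phi(x)$ and $\xi_t=\langle\theta_t-\hat\theta_t,\delta\rangle$. Since $e^{u-u^2/2}\le1+u+u^2/2$ for all real $u$, the process
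$$\exp\sum_t\Big(\frac{\xi_t}D-\frac{\xi_t^2+\mathbf E_t\xi_t^2}{2D^2}\Big)$$
is a supermartingale (cf. Bercu and Touati, 2008). By a union bound, with probability at least $1-1/T$, all arms and all intervals $J$ satisfy
$$\sum_{t\in J}\xi_t\le\frac1{2D}\sum_{t\in J}(\xi_t^2+\mathbf E_t\xi_t^2)+CLD.\tag{6}$$
Let $\mathcal G$ be the event that (5) and (6) hold.

On $\mathcal G$, let $x$ be equivalent to $x^*$ in epoch $e$. By (5), each coordinate of $\Sigma_e^{1/2}\delta$ is at most $P^{-5}\sqrt T$ in absolute value, so $\|\delta\|_{\Sigma_e}\le D$. Let $J$ lie in epoch $e$ and omit its last round. Then $V_t\preceq\Sigma_e$ up to the end of $J$. The coordinate of $\delta$ belonging to the constant monomial is zero, so
$$\sum_{t\in J}\langle\hat\theta_t,\delta\rangle\le2D,\qquad\sum_{t\in J}(\xi_t^2+\mathbf E_t\xi_t^2)\le3D^2,\qquad\sum_{t\in J}\kappa_t(x)\le\|\phi(x)\|^2_{\Sigma_e}\le4P^{26}T .$$
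With (6), the sum in the proposition is at most $CP^{-3}\sqrt T$ for such $J$. The last round of an epoch contributes at most $3$. A general interval meets at most $CP$ epochs, so its sum is at most $CP^{-2}\sqrt T\le\sqrt T/(2L)$. ∎

### A.5 Proof of Proposition 6

(i) Call $(\Gamma_t(I)-n_0)_+$ the *excess* of a tile in round $t$. While at most $M$ tiles of scale $s$ are alive, Proposition 3 bounds their total excess by $n_0L$ per round. By induction over the rounds, a period has at most $2L$ splits and at most $2L+1$ living tiles. This gives the bounds on the numbers of tiles, candidates and steps. It also shows that each scale has at most $3L^2$ atoms. Over the life of a tile,
$$\sum_t\Gamma_t(I)\le n_0\lceil T/s\rceil+n_0T/s+n_0L\le3n_0T/s .$$

Fix a point of $[0,1]$. In each period it lies in at most $C\lambda$ tiles with several atoms, because each split roughly halves their number. It also lies in at most one single-atom tile per period that does not split. Every other tile containing it increases the depth of its atom. Hence:

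> $(*)$ At most $Cs\lambda$ tiles containing a given point have several atoms or are atoms of depth less than $2s$.

Let $I_0$ have depth $s$. Apply $(*)$ to its left endpoint and to a point of $I_0$ sufficiently near its right endpoint. This shows that at most $Cs\lambda$ tiles meet $I_0$ without lying inside it. The tiles inside $I_0$ have total excess at most $n_0LT/s$ by Proposition 3, so at most $L$ of them split. Each tile inside $I_0$ is the child of a tile meeting $I_0$. Thus at most $CL\lambda$ tiles meet $I_0$.

(ii) Let $\tau_s$ be the first round in which the scale-$s$ atom containing $x^{*(1)}$ has depth $2s$, with $\tau_s=T+1$ if there is none. By Proposition 3, an atom of depth $k$ needs at least $(k+1)T/(sL)$ rounds to split. The sum of these over $k<2s$ exceeds $T$ when $s>L/2$. So $\tau_s=T+1$ for the largest scale.

Assign round $t$ to the smallest scale $s$ with $t<\tau_s$, and to the living tile of that scale containing $x^{*(1)}$. If $s\ge2$ then $t\ge\tau_{s/2}$, so the required candidate exists. The assigned scale is nondecreasing in $t$. By $(*)$, at most $Cs\lambda$ tiles of scale $s$ are used.

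Cut time whenever the assigned tile changes, and whenever the integer part of the binary logarithm of the size of the class of $x^*$ drops. This gives at most $CL\lambda$ pieces. Each is a union of consecutive steps, and hence of at most $C\lambda$ blocks. These are the scheduled blocks.

By (F3) there are at most $P^C$ classes. During a scheduled block, the class of $x^*$ keeps at least half of its arms. So $\mu_J(X_J)\ge P^{-C}$. Finally, $X_J\subseteq\mathcal A_I$ because $I$ is a union of atoms. ∎

### A.6 Proof of Proposition 7

Let $\Xi$ consist of all $U_t$ and $U'_t$ and the coins of the other components. It is independent of this booster's coins. It determines $b$, the scout's history, the tiles and the schedule. By the rules and the layout of the segment, we have the following property:

> Given $\Xi$ and the tuple, everything that happens to a tile is a function of its own coins and those of older tiles.

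Until the last paragraph, fix a tuple with $aS\ge\rho$. There are at most $P^4$ possible runs. Let $\mathsf B$ be the sum of the final banks of all runs, and let $\mathrm{Gain}=\mathrm{Reg}(b)-\mathrm{Reg}(\pi)$.

**Lemma 12.** $\mathbf E\,\mathrm{Gain}\ge\mathbf E\mathsf B/(2\eta)-\rho/2$.

*Proof.* Rescaling preserves $W+z$. By (3), the expected increase of $W+z$ in one round of a run is at most
$$\eta\,w\big(f_t-b_t(f_t)\big)+\frac{18\eta^2}\alpha\operatorname{Tr}\big(\alpha Q(w)V^{-1}\big)+\frac{54\eta^2W}\alpha-\eta\beta\,w(\kappa_t).$$
Put $\mu=\alpha w/\alpha_0$. The trace is at most $N$, and it is also at most $\log\det(\mathrm{Id}+Q_t^{-1}Q(\mu))$. If $\mu(\kappa_t)\le M$, it is therefore at most $\Gamma_t(I)$. Otherwise
$$\beta w(\kappa_t)>\frac{P^2}{\alpha\sqrt T}\ge\frac{18\eta N}\alpha,$$
and the last term cancels the trace term.

Let $\mathsf C$ be the sum of $\Gamma_t(I)$ over all runs and their rounds. Summing the increases gives
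$$\mathbf E\mathsf B\le2\epsilon P^4+\eta\,\mathbf E\,\mathrm{Gain}+\frac{27\eta^2}\alpha(\mathbf E\mathsf C+T).\tag{7}$$

There are at most $4\mathsf B$ wins and at most $16\mathsf B/S_1$ successful tiles. Each success adds at most $1$ to the total credit, which thus stays below $1+16\mathsf B/S_1$. By rule 1 and Proposition 6(i),
$$\mathbf E\,\#\{\text{open tiles}\}\le\frac A{S_2}\Big(5sL+CL\lambda\Big(1+\frac{16\,\mathbf E\mathsf B}{S_1}\Big)\Big).$$
Given $\Xi$, the numbers $\Gamma_t(I)$ are fixed. So rule 2 and Proposition 6(i) give
$$\mathbf E\mathsf C\le\frac A{S_1}\cdot\frac{3n_0T}s\,\big(\mathbf E\,\#\{\text{open tiles}\}+4\,\mathbf E\mathsf B\big).$$
The constraints on the tuple imply
$$\frac1{S_1^2S_2s}\le\frac{C\lambda}{S^2},\qquad\frac1{S_1s}\le\frac{CL\lambda^3}{S^2},\qquad1\le\frac{CN\lambda^2}S .$$
Since $n_0L\le C\lambda^2N$, it follows that $\mathbf E\mathsf C+T\le C\lambda^6NT(S+\mathbf E\mathsf B)/S^2$. The last term of (7) is therefore at most
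$$C\lambda^{-2}\Big(\frac\rho{aS}\Big)^2(S+\mathbf E\mathsf B)\le\frac{\eta\rho}4+\frac{\mathbf E\mathsf B}2 .$$
Also $2\epsilon P^4\le\eta\rho/4$, and the lemma follows. ∎

For a block $J$, put $r_J=\sum_{t\in J}(f_t(x^*)-b_t(f_t))$. Assume (1). Let $\mathcal E$ be the event that $\mathcal G$ holds and that $S_2$ tiles of scale $s$ are each assigned at least $S_1$ scheduled $j$-blocks with $r_J\ge a$. This event is determined by $\Xi$.

**Lemma 13.** $\mathbf E\mathsf B\ge\frac S{80}\big(\Pr(\mathcal E)-6\epsilon P^4\big)$.

*Proof.* Apply Lemma 4(i) to each run, with $\mu$ the restriction of $\mu_J$ to $\mathcal A_I$. Say that the run *fails* if $Y>1/\epsilon$. The number $\mathsf F$ of failed runs has $\mathbf E\mathsf F\le\epsilon P^4$.

Now condition on a value of $\Xi$ in $\mathcal E$. Fix $S_2$ tiles as in the definition of $\mathcal E$, and $S_1$ such blocks in each. Call these tiles and blocks *marked*. A marked block is *free* if the runs of older tiles in that block have final banks summing to less than $1/4$. A marked tile is *free* if at least $S_1/2$ of its marked blocks are free. Both properties depend only on the coins of older tiles.

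*Step 1: if a marked tile runs in one of its free blocks, the run wins or fails.* Suppose that it does not fail. If rule 4 stops it early, its bank exceeds $1/4$. Otherwise it lasts for the whole block $J$. Proposition 5 then gives $G(x)\ge a-\sqrt T/(2L)\ge a/2$ on $X_J$. For $C_3$ large, Lemma 4(i) yields
$$\mu(\Pi)\ge\epsilon\,\mu_J(X_J)^2e^{\eta a/2}\ge\epsilon^{-2}.$$
A rescaling that raises the bank from $z$ to $z'$ multiplies the weights by $z'/(2z'-z)\ge z/z'$. The final values therefore satisfy $z\ge W\ge(\epsilon/z)\,\epsilon\,\mu(\Pi)$. So $z\ge1$, and the run wins.

*Step 2: one free tile.* Condition also on the coins of older tiles, and suppose that the marked tile is free and open. For a free block $J$, let $k_J$ be the number of earlier wins of the tile. Let $\iota_J=1$ if no earlier run of the tile has failed and $A(1+k_J)<S_1$, and let $\iota_J=0$ otherwise.

By Step 1, the free blocks that have $\iota_J=1$ and are run have distinct values of $k_J$. Hence, summing over free blocks,
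$$\mathbf E\sum_J\iota_J=\frac{S_1}A\,\mathbf E\sum_J\frac{\iota_J\,\mathbf 1[J\text{ is run}]}{1+k_J}\le\frac{S_1}A(1+\log S_1)\le\frac{S_1}8 .$$
With probability at least $1/2$ we thus have $\sum_J\iota_J\le S_1/4$. In that case, either some run fails, or at least $S_1/4$ free blocks are run with probability one and are won.

Let $\chi$ indicate that the tile is successful or has a failed run, and let $o$ be its opening probability. We have shown that every free tile satisfies
$$\mathbf E[\chi\mid\text{older coins}]\ge o/2.\tag{8}$$

*Step 3: all marked tiles.* The marked tiles contain $x^{*(1)}$, so their lifetimes are disjoint. All but possibly the first are born when the interval of depth $s$ containing $x^{*(1)}$ is already a candidate. When such a tile succeeds, the credit of this candidate becomes at least $1+1/(1+u)\ge2^{1/(1+u)}$ times its value at the tile's birth. The credit stays between $\epsilon$ and $P^4$. Therefore
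$$\sum_{\text{marked tiles}}\frac\chi{1+u}\le C\lambda+\mathsf F.\tag{9}$$
We count the marked tiles in three groups.

- By (8) and (9), the expected number of free tiles with $o<1$ is at most $\frac{2S_2}A(C\lambda+\mathbf E\mathsf F)$. For $C_2$ large, this is at most $S_2/2+S_2\mathbf E\mathsf F$.
- By (8), the expected number of free tiles with $o=1$ is at most $32\,\mathbf E\mathsf B/S_1+2\,\mathbf E\mathsf F$.
- The marked blocks of a tile that is not free contain banks of total at least $S_1/8$. So there are at most $8\mathsf B/S_1$ such tiles.

Adding the three bounds gives $S_2/2\le40\,\mathbf E[\mathsf B\mid\Xi]/S_1+3S_2\,\mathbf E[\mathsf F\mid\Xi]$ on $\mathcal E$. Taking the expectation over $\Xi$ proves the lemma. ∎

*Proof of Proposition 7.* The first claim follows from Lemma 12. Under (1), Lemmas 12 and 13 give
$$\mathbf E[\mathrm{Gain}\mid\text{tuple}]\ge\frac{c\,aS}\lambda\Pr(\mathcal E)-\rho.\tag{10}$$
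This also holds when $aS<\rho$, where the gain is zero.

On $\mathcal G$, consider the scheduled blocks with $r_J\ge\sqrt T/L$. Round each $r_J$ down to an allowed value $a$, and group the blocks by $(j,s,a)$. Within a group, round the number of blocks assigned to each tile down to a power of two $S_1$. Then round the number of tiles with a given $S_1$ down to a power of two $S_2$. By Proposition 6(ii), each resulting tuple is allowed, and its event $\mathcal E$ occurs. So on $\mathcal G$,
$$\min\{\mathrm{Reg}(b)_+,P^8\sqrt T\}\le\sum_J\min\{(r_J)_+,P^8\sqrt T\}\le8\sum_{\text{tuples}}aS\,\mathbf 1_{\mathcal E}+C_1\lambda^2\sqrt T .$$
The complement of $\mathcal G$ adds at most $2\sqrt T$ to the expectation of the left side. Averaging (10) over the at most $C\lambda^5$ tuples gives the second claim. ∎

### A.7 Proof of Proposition 8

Let $R_0=\mathbf E\,\mathrm{Reg}(q)$, $R_r=\mathbf E\,\mathrm{Reg}(\pi^r)$ and $\rho_r=\lambda^5\sqrt{NT/\alpha_r}$. By Proposition 5, $R_0\le CP^3\sqrt T\le\rho_1$. All rates are at least $P^{-7}$, and $b^r$ does not depend on the coins of booster $r$.

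For $r\ge2$, apply Lemma 4(ii) to each of the two policies in $b^r$. Since $\mathbf EZ\le0$, we obtain
$$\mathbf E\,\mathrm{Reg}(b^r)\le R_{r-1}+10\sqrt T,\qquad\mathrm{Reg}(b^r)\le\mathrm{Reg}(q)+6\sqrt T+2P^7\sqrt T\,(7\log P+Z).$$
Both bounds hold trivially for $r=1$, with $Z=0$. The second bound, together with $\mathbf Ee^Z\le1$ and the second moment bound in Proposition 5, gives
$$\mathbf E\big(\mathrm{Reg}(b^r)-P^8\sqrt T\big)_+\le\sqrt T.\tag{11}$$

Suppose first that (1) fails. The first claim of Proposition 7 gives $R_r\le R_0+C\rho_1/\omega$ for every $r$. As $\rho_1/\omega\le C\lambda^{11}P^{7/2}\sqrt T$, all $R_r$ are negative, and so is the expected regret.

Suppose now that (1) holds. Proposition 7 and (11) give
$$R_r\le(1-\omega)R_{r-1}+3\rho_r .$$
Since $(1-\omega)\rho_{r-1}\le(1-\omega/2)\rho_r$, induction yields $R_r\le6\rho_r/\omega$. The expected regret is therefore at most
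$$\alpha_0\,CP^3\sqrt T+\frac6\omega\Big(\rho_n+\sum_r\alpha_r\rho_r\Big)\le C\omega^{-3/2}\lambda^5\sqrt{NT}\le C\lambda^{14}\sqrt{NT}.\qquad∎$$

### A.8 Proof of Theorem 9

For bounded $T$ the claim follows from $R(T)\le2T$, so let $T$ be large. Replace $\mathcal A$ by a $(1/T)$-net of itself with at most $(CT)^d$ points. By Lemma 2, this changes the regret by at most $C$. Let $\tilde f_t\in\mathcal P_m$ be within $T^{-3}$ of $f_t/2$.

Run the algorithm of §5.5, giving it as feedback a random sign with mean $f_t(x_t)/2$. If it ever asks for a point outside the net, play arbitrarily from then on. This process can be coupled with the polynomial bandit problem for $(\tilde f_t)$ so that the two agree with probability at least $1-2T^{-2}$. Proposition 8 gives $\mathbf ER(T)\le C\lambda^{14}\sqrt{NT}+C$, and $N\le CL^d$. ∎

### A.9 Proof of Theorem 10

**Functions in the RKHS.** Let $g(x)=e^{-\|x\|^2/(2\ell^2)}$ and $g_0=\min_\Omega g>0$. The functions $g(x)x^\nu/(\ell^{|\nu|}\sqrt{\nu!})$ are orthonormal in the RKHS of the SE kernel. The RQ kernel is a Gamma mixture of SE kernels, so its spectral density dominates a multiple of the SE density. Hence its RKHS norm is at most $C$ times the SE norm.

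Put $k=\lfloor c_0L/\lambda\rfloor$ and $n=k^d$. For $c_0$ small, (F2) shows that in both cases
$$\|gp\|_{\mathcal H_K}\le T^{1/100}\sup_\Omega|p|\qquad(p\in\mathcal P_{4k}).$$

Let $z_1,\dots,z_n$ be the tensor grid of $k$ Chebyshev nodes per coordinate, with Lagrange polynomials $\ell_i$. The nodes are at distance at least $c/k^2$ from the boundary. Fejér's inequality gives $\sum_i\ell_i^2\le2^d$ on $\Omega$, and Markov's inequality for polynomials shows that each $\ell_i$ is $Ck^2$-Lipschitz. Put $\psi_i=4^{-d}\ell_i^4$, so that $\sum_i\psi_i\le1$.

Both adversaries play $f_t=g\cdot(p_t+\varepsilon_t)$, where $p_t\in\mathcal P_{4k}$ and $\sup_\Omega|p_t|\le T^{-1/4}$. The $\varepsilon_t$ are independent with density $\sigma^{-1}\cos^2(\pi u/(2\sigma))$ on $[-\sigma,\sigma]$, where $\sigma>0$ is a small constant. Then $\|f_t\|_{\mathcal H_K}\le1$, and the learner in effect observes $p_t(x_t)+\varepsilon_t$.

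**Comparing two adversaries.** Let $p_t$ and $p'_t$ be two rules, each a function of the past arms. The total variation distance between the laws of the history up to a stopping time satisfies
$$\mathrm{TV}\le C\Big(\mathbf E\sum_t(p_t-p'_t)(x_t)^2\Big)^{1/3},\tag{12}$$
where the sum runs up to that time and the expectation is under the first rule.

This is a standard Hellinger argument. Let $1-e_t$ be the Hellinger affinity of the two laws of observation $t$. The square root of the noise density is Lipschitz with compact support, so $e_t\le C(p_t-p_t')(x_t)^2$. Stop just before $\sum_te_t$ would exceed $\vartheta\in(0,1)$. The square root of the likelihood ratio, divided by $\prod_t(1-e_t)$, is a martingale. So the stopped laws have affinity at least $1-\vartheta$. Hence $\mathrm{TV}\le\sqrt{2\vartheta}+\mathbf E\sum_te_t/\vartheta$, and optimizing $\vartheta$ gives (12).

**Oblivious adversary.** Let $\Delta=c_1\sqrt{n/T}$. Under $p_t=0$, some $i$ has $\mathbf E\sum_t\psi_i(x_t)\le T/n$. By (12), under $p_t=\Delta\psi_i$ this expectation is at most $T/n+Cc_1^{2/3}T$. For $c_1$ small, the expected regret against $z_i$ is thus at least
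$$\Delta T\big(g_04^{-d}-1/n-Cc_1^{2/3}\big)\ge c\sqrt{nT}.$$
Some fixed realization of $(\varepsilon_t)$ forces at least this much regret.

**Adaptive adversary.** Put
$$\Lambda=\lfloor L/100\rfloor,\qquad r=T^{-1/20},\qquad\tau=\frac{2T}{n\Lambda},\qquad\Delta=\frac{c_1}{\sqrt\tau},\qquad C_4=\frac9{2g_0}.$$
Draw independent uniform signs $\sigma_{il}$ for $i\le n$ and $l\le\Lambda$, and let $u_i=z_i^{(1)}+r\sum_l\sigma_{il}4^{-l}$. In round $t$, site $i$ is in *phase*
$$l_i=1+\Big\lfloor\tau^{-1}\sum_{t'<t}\psi_i(x_{t'})\Big\rfloor .$$
The adversary plays
$$p_t(x)=\Delta\sum_{i:\,l_i\le\Lambda}\psi_i(x)\Big(1-C_4\,16^{l_i}\,\frac{(x^{(1)}-u_i)^2}{r^2}\Big).$$
Since $16^\Lambda\le T^{0.03}$, we have $\sup_\Omega|p_t|\le T^{-1/4}$.

We first bound the best arm from below. At most $n/2$ sites pass phase $\Lambda$. Take a site $i$ that does not, and let $x$ be $z_i$ with first coordinate $u_i$. Then $\psi_i(x)\ge4^{-d}/2$, and $\psi_{i'}(x)\le(Ck^2r)^4$ for $i'\ne i$. The other sites therefore contribute $o(\Delta)$ to $p_t(x)$. So the best arm has expected total reward at least $c_2\Delta T-\sqrt T$, where $c_2=g_04^{-d-1}$.

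It remains to show that the learner's expected reward is at most $c_2\Delta T/2$. Summing over the rounds in which site $i$ is in phase $l\le\Lambda$, put
$$n_{il}=\sum_t\psi_i(x_t)\le2\tau,\qquad X_{il}=\sum_t\psi_i(x_t)\,16^l\,\frac{(x_t^{(1)}-u_i)^2}{r^2}.$$
The learner's expected reward is at most
$$\Delta\,\mathbf E\sum_{i,l}\big(n_{il}-\tfrac92X_{il}\big).\tag{13}$$
As $\sum_{i,l}n_{il}\le T$, we may assume that $\mathbf E\sum_{i,l}X_{il}\le T$.

Fix the other signs, and compare the two values of $\sigma_{il}$ on the history up to the end of phase $l$ of site $i$. Let $\mathrm{TV}_{il}$ be the total variation distance. Flipping $\sigma_{il}$ moves $u_i$ by $2r4^{-l}$, so the sum in (12) is at most
$$C\Delta^2\sum_{l'\le l}16^{l'-l}(X_{il'}+n_{il'}).$$
The expectation of this, averaged over $(i,l)$, is at most $C\Delta^2\tau=Cc_1^2$. By concavity, the average of $\mathbf E\,\mathrm{TV}_{il}$ is at most $Cc_1^{2/3}$.

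Decode the signs of site $i$ from an arm by taking the possible value of $u_i$ nearest to its first coordinate. Two values with different $l$-th signs are at least $\frac43r4^{-l}$ apart. So $X_{il}$ is at least $4/9$ times the part of $n_{il}$ coming from arms that decode $\sigma_{il}$ wrongly. Comparing the two values of $\sigma_{il}$, as in Assouad's lemma, shows that this part has mean at least $\frac12\mathbf En_{il}-\tau\,\mathbf E\,\mathrm{TV}_{il}$. Hence (13) is at most
$$2\Delta\tau\sum_{i,l}\mathbf E\,\mathrm{TV}_{il}\le Cc_1^{2/3}\Delta T\le c_2\Delta T/2$$
for $c_1$ small. The expected regret is thus at least $c_2\Delta T/2-\sqrt T\ge c\sqrt{nLT}$. ∎

### A.10 Proof of Corollary 11

By Theorems 9 and 10, only the upper bound on $R^*_{\rm ad}$ remains. Make the reduction of §A.8, which also applies to adaptive adversaries. Play the policy $q_t$ of §5.2 with $\alpha_0=1$ and a single epoch, using $\hat g_t=\hat f_t$, $v_t=\kappa_t$ and $\eta=\sqrt{L/(NT)}$. Lemma 4(ii) allows $g_t$ to depend on the past and holds for all arms simultaneously. It gives $\mathbf ER(T)\le C\sqrt{NLT}\le C\sqrt{T\log^{d+1}T}$. ∎
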